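# When Is State Revisiting Needed, and When Is It Enough? The Noise-to-Gap Ratio of Linearly Realizable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Markov decision process (MDP) with horizon $H$ whose optimal Q-function is linear in $d$ known features. Deterministic problems of this kind are easy. Stochastic ones are exponentially hard in general, but become tractable when the sub-optimality gap is large and the learner may revisit states. We show that these facts are governed by one scale-free parameter: the ratio $\kappa$ between the noise accumulated after a decision and the gap at that decision.

With state revisiting, a near-optimal policy can be learned from $\mathsf{poly}(d,H)(1+\kappa^2)$ samples, however small the gaps are. The factor $\kappa^2$ is necessary even with a generative model. Without revisiting, learning is sample-efficient for $\kappa\lesssim 1/(H\sqrt d)$. Beyond this threshold the minimax sample complexity is $\exp(\widetilde\Theta((\kappa H\sqrt d)^{2/3}))$, until the exponent reaches the order of $\min\{d,H\}$. As an application, under a relative gap and bounded relative one-step noise, revisiting allows one to maximize an exponentially small success probability to multiplicative accuracy with polynomially many samples.

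## 1 Introduction

Reinforcement learning (RL) in large environments relies on low-dimensional representations. Whether a representation can be exploited, however, depends on how the data are collected. This paper asks when the ability to return to an earlier state is needed, and when it is enough.

### 1.1 The linear $Q^\star$ problem

Suppose that the optimal Q-function $Q^\star$ is linear in known features. Four results frame our study.

- *Deterministic systems* can be learned online with $\mathsf{poly}(d,H)$ samples (Wen and Van Roy, 2017).
- *Stochastic systems* may require $\exp(\Omega(\min\{d,H\}))$ samples, even with a generative model (Weisz et al., 2021).
- *A constant sub-optimality gap* $\Delta_{\mathsf{gap}}$ does not remove this barrier in online RL (Wang et al., 2021).
- *A gap combined with stronger access* does remove it. A sample size of $\mathsf{poly}(d,H)/\Delta_{\mathsf{gap}}^2$ suffices with a generative model (Du et al., 2020a). Li et al. (2021) showed that revisiting previously seen states is already enough.

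Li et al. (2021) closed by asking for the information-theoretic limits of such problems, and for a characterization of how representation and sampling constraints interact.

### 1.2 What the gap does not explain

The gap alone cannot provide this characterization. It plays no role in deterministic systems, and it does not say how much randomness an online learner can tolerate.

It is also sensitive to scale. Take an MDP whose only reward comes at the last step, and let every transition end the game with probability $1/2$. Linear realizability and the optimal actions are unchanged, but the gaps at the first step shrink by a factor of $2^{H-1}$. Every bound proportional to $\Delta_{\mathsf{gap}}^{-2}$ becomes exponential. Yet tasks in which success is rare are a main practical motivation for returning to saved states (Ecoffet et al., 2021).

### 1.3 Our contributions

We compare the gap at each decision with the noise that follows that decision, and let $\kappa$ bound the ratio of noise to gap. Deterministic systems have $\kappa=0$. The setting of Li et al. (2021) has $\kappa\le H^{3/2}/\Delta_{\mathsf{gap}}$. For polynomially related $d$ and $H$, our results give the following picture.

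| Noise-to-gap ratio | Online RL | State revisiting | Generative model |
|---|---|---|---|
| $\kappa\lesssim \frac1{H\sqrt d}$ | polynomial | polynomial | polynomial |
| $\frac{\log^4(dH)}{H\sqrt d}\lesssim\kappa\le\mathsf{poly}(d,H)$ | superpolynomial | polynomial | polynomial |
| $\kappa$ superpolynomial | superpolynomial | superpolynomial | superpolynomial |

- *Revisiting does not need a large gap.* We give an algorithm whose sample complexity is quadratic in $\kappa$ and has no separate dependence on $\Delta_{\mathsf{gap}}$. The quadratic dependence is optimal (Theorems 1 and 4).
- *Exponentially rare goals can be learned.* The same algorithm attains a $1-\varepsilon$ fraction of the optimal success probability in problems where every policy succeeds with probability $2^{-\Omega(H)}$ (Theorem 2).
- *A two-thirds law for online RL.* We determine the exponent of the online sample complexity up to logarithmic factors. This locates the noise level at which revisiting becomes necessary (Theorem 3).

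## 2 Model and assumptions

### 2.1 Basics of Markov decision processes

We consider an MDP with a finite state space, horizon $H$, transition kernels $P_h$, deterministic rewards $r_h(s,a)\in[0,1]$, and initial state $s_1$. Each state has a known, finite, nonempty set of actions at each step. The functions $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$ have their usual meanings and vanish at step $H+1$.

The gap of an action is $\Delta_h(s,a):=V_h^\star(s)-Q_h^\star(s,a)$, and $\Delta_{\mathsf{gap}}$ is the smallest positive gap. Policies are deterministic and Markov. A policy is $\varepsilon$-optimal if $V_1^\pi(s_1)\ge V_1^\star(s_1)-\varepsilon$.

We write $\|x\|_\Lambda^2=x^\top\Lambda x$. The notation $\widetilde O$ hides factors polylogarithmic in $d,H,1+\kappa,1/\varepsilon$ and $1/\delta$.

### 2.2 Key assumptions

**Assumption 1 (linear realizability).** There are known features $\varphi_h(s,a)\in\mathbb R^d$ and unknown vectors $\theta_h^\star$ such that, for all $(h,s,a)$,
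$$Q_h^\star(s,a)=\langle\varphi_h(s,a),\theta_h^\star\rangle,\qquad \|\varphi_h(s,a)\|_2\le1,\qquad\|\theta_h^\star\|_2\le B:=2H\sqrt d .$$

**Cumulative noise.** Let $\sigma_h(s,a)$ be the standard deviation of $V_{h+1}^\star(s')$ for $s'\sim P_h(\cdot\mid s,a)$. Set $W_{H+1}=0$ and
$$W_h(s,a):=\sigma_h(s,a)+\mathbb E_{s'\sim P_h(\cdot\mid s,a)}\big[W_{h+1}(s')\big],\qquad W_h(s):=\max_{a:\,\Delta_h(s,a)=0}W_h(s,a).$$
Thus $W_h(s,a)$ is the expected sum of standard deviations along an optimal continuation. Such sums are familiar from tabular analyses (Azar et al., 2013).

**Separation.** At a state with at least two actions, define
$$\mathsf{sep}_h(s,a):=\Big|Q_h^\star(s,a)-\max_{b\ne a}Q_h^\star(s,b)\Big| .$$
This vanishes when $a$ is one of several optimal actions. To accommodate such ties, we let the learner know a *gap floor*. This is a family of 1-Lipschitz functions $g_h:\mathbb R\to[0,\infty)$ such that every sub-optimal action obeys $\Delta_h(s,a)\ge g_h(V_h^\star(s))$. The choice $g_h\equiv0$ is always valid.

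**Assumption 2 (noise-to-gap ratio).** For a known $\kappa\ge0$, and for all $(h,s,a)$ such that $s$ has at least two actions,
$$W_h(s,a)\le\kappa\,\max\big\{\mathsf{sep}_h(s,a),\;g_h(V_h^\star(s))\big\}.$$

For a sub-optimal action the maximum equals its gap, so
$$W_h(s,a)\le\kappa\,\Delta_h(s,a)\qquad\text{whenever }\Delta_h(s,a)>0. \tag{1}$$

Here are three examples.

- Deterministic systems satisfy Assumption 2 with $\kappa=0$.
- If $\Delta_{\mathsf{gap}}$ is known, take $g_h\equiv\Delta_{\mathsf{gap}}$. The law of total variance and Cauchy–Schwarz give $W_h\le H^{3/2}$, so $\kappa=H^{3/2}/\Delta_{\mathsf{gap}}$ is valid.
- In the example of Section 1.2, let $\Delta$ be the original gap and take $g_h\equiv2^{h-H}\Delta$. Backward induction gives $W_h\le(H-h)2^{h-H}$, so $\kappa=H/\Delta$ is valid.

### 2.3 Sampling protocols

A sample is one transition together with its reward. We compare three protocols.

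- In *online RL*, the learner runs trajectories from $s_1$.
- With *state revisiting* (Li et al., 2021), it may also return to any state seen in the current episode, at the step where it was seen, and draw a fresh transition. If every revisit must be continued to step $H$, as in the original formulation, our bounds grow by at most a factor of $H$.
- With a *generative model*, it may sample any $(h,s,a)$.

Let $T_{\mathsf{on}}\ge T_{\mathsf{rev}}\ge T_{\mathsf{gen}}$ be the corresponding minimax sample complexities, as functions of $(d,H,\kappa)$. Each is the smallest budget with which a learner returns a $\frac1{40}$-optimal policy, with probability at least $2/3$, on every MDP obeying Assumptions 1 and 2.

## 3 Algorithms and main results

### 3.1 Algorithms

Fix $\varepsilon,\delta\in(0,1)$. For $0\le h\le H$, define the tolerances
$$\eta_h:=\frac{\varepsilon}{\big(1280(1+\kappa)H\sqrt d\,\big)^{h}},\qquad \bar\eta_h:=4(1+\kappa)\sum_{t=h+1}^H\eta_t\;\le\;\frac{\eta_h}{160H\sqrt d}. \tag{2}$$
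Call an action *admissible* if $\Delta_h(s,a)\le4\eta_h$. The tolerances are exponentially small, but the sample size will depend on them only through
$$L:=\log(6B/\eta_H)=O\big(H\log(2dH(1+\kappa))+\log(1/\varepsilon)\big).$$

**A common action rule.** Both algorithms maintain estimates $\theta_h$ and width functions $u_h$. These are *valid* if $|\langle\varphi,\theta_h-\theta_h^\star\rangle|\le u_h(\varphi)$ for all $\varphi$ and $h$.

At state $s$ and step $h$, write $\widehat Q(a)=\langle\varphi_h(s,a),\theta_h\rangle$ and $u(a)=u_h(\varphi_h(s,a))$. Set
$$\underline V:=\max_a\{\widehat Q(a)-u(a)\},\qquad \mathcal C:=\{a:\widehat Q(a)+u(a)\ge\underline V\},\qquad \widehat\pi_h(s):=\arg\max_{a\in\mathcal C}u(a),$$
with a fixed tie-breaking rule. Let $\bar u=u(\widehat\pi_h(s))$. The state is *settled* if
$$|\mathcal C|=1,\qquad\text{or}\qquad\bar u\le\eta_h,\qquad\text{or}\qquad6\bar u<g_h(\underline V).$$

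We will show that at an unsettled state, the cumulative noise of $\widehat\pi_h(s)$ is at most $8\kappa\bar u$. The learner's own uncertainty therefore bounds the noise, which never has to be estimated.

**Recombining particles.** Independent rollouts miss rare branches that may carry all of the value. We instead propagate a weighted population and thin it as follows.

**Lemma 1 (unbiased recombination).** Given a probability vector $\omega\in\mathbb R^n$ and $\varphi_1,\dots,\varphi_n\in\mathbb R^d$, one can efficiently sample a probability vector $\omega'$ with at most $d+1$ nonzero entries such that
$$\sum_i\omega_i'\varphi_i=\sum_i\omega_i\varphi_i\ \text{ surely},\qquad\mathbb E[\omega']=\omega .$$

This is a known form of Carathéodory's theorem, essentially the flight phase of the cube method of Deville and Tillé (2004). By linearity, its first property preserves the population's unknown $Q^\star$-value exactly. Its second property preserves the cumulative noise in expectation.

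> **Procedure $\mathsf{Pass}(h,s,a,M)$.** Start with $Y=0$ and one particle $(s,a)$ of weight 1. For $t=h,\dots,H$:
>
> 1. For each particle $(x,b)$ of weight $\omega$, draw $M$ independent transitions at step $t$, and add $\omega\,r_t(x,b)$ to $Y$. If $t=H$, return $Y$.
> 2. Each sampled next state becomes a child of weight $\omega/M$. After all children are drawn, assign an action to each of them.
> 3. Apply Lemma 1 to the children and their features $\varphi_{t+1}$. Those with positive weight form the next population.

Apart from the assignment of actions, a pass uses at most $(d+1)HM$ samples. For $M=1$ it is an ordinary trajectory.

**The algorithm with revisiting.** Set $K=\lceil2dL\rceil$, $M=\lceil2^{16}d\kappa^2\rceil+1$ and $n_{\mathsf{med}}=\lceil8\log(2HK/\delta)\rceil$.

> **Algorithm 1.** Initialize $\theta_h=0$ and $\Lambda_h=B^{-2}I$. Use the widths $u_h(\varphi)=\|\varphi\|_{\Lambda_h^{-1}}$. In every pass, actions are assigned by $\mathsf{Act}$.
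>
> **$\mathsf{Act}(h,s)$.** While $s$ is unsettled at step $h$:
>
> 1. Let $a=\widehat\pi_h(s)$, $\varphi=\varphi_h(s,a)$ and $u=u_h(\varphi)$.
> 2. Let $y$ be the median of $n_{\mathsf{med}}$ successive runs of $\mathsf{Pass}(h,s,a,M)$.
> 3. Form $F(\theta)=(1-\frac1{2d})\|\theta-\theta_h\|_{\Lambda_h}^2+8(y-\langle\varphi,\theta\rangle)^2/u^2$, and update
> $$\theta_h\leftarrow\arg\min F,\qquad\Lambda_h\leftarrow\big(1-\tfrac1{2d}\big)\Lambda_h+8\varphi\varphi^\top/u^2 .$$
>
> Return $\widehat\pi_h(s)$.
>
> **$\mathsf{Certify}(p,M')$.** Repeat the trial $\mathsf{Pass}(1,s_1,\mathsf{Act}(1,s_1),M')$. Output $\widehat\pi$ once $\lceil p^{-1}\log(2(HK+1)/\delta)\rceil$ consecutive trials cause no update.

The running time is polynomial in $d$, the number of actions and the number of samples. The output policy needs no simulator to be executed.

**The algorithm without revisiting.** An online learner can trust a return only if all later states were settled, and conditioning on this event biases the return. The next algorithm tolerates this bias.

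It takes an integer $1\le k\le\min\{d,H\}$. Let $\psi:\mathbb R^d\to\mathbb R^D$ be the homogeneous polynomial feature map, for which
$$\langle\psi(x),\psi(y)\rangle=\langle x,y\rangle^k,\qquad D=\tbinom{d+k-1}{k}\le(2ed/k)^k.$$
Set
$$\nu=(16D)^{-\frac1{2k}},\qquad\beta=\frac{k\nu}{8H},\qquad\zeta=\frac{\beta}{8D},\qquad J=144kDL,$$
$$\iota=\log\frac{e(H+1)(HJ+1)}{\delta},\qquad N=\Big\lceil\frac{64H^2e^k\iota}{\varepsilon\zeta^2}\Big\rceil .$$

> **Algorithm 2.** Initialize $\Theta_h=\{\theta:\|\theta\|_2\le B\}$ and $\Lambda_h=(2B)^{-2k}I_D$. Let $\theta_h$ be any point of $\Theta_h$, and halt if there is none. Use the widths $u_h(\varphi)=\|\psi(\varphi)\|_{\Lambda_h^{-1}}^{1/k}$. Repeat the following phase.
>
> 1. Run $\widehat\pi$ for $N$ episodes. Let $\tau_i$ be the last unsettled step of episode $i$, or $0$ if there is none. Put $N_t=|\{i:\tau_i\ge t\}|$.
> 2. If $N_1<\varepsilon N/(4H)$, output $\widehat\pi$. Otherwise select the smallest $h$ with $N_{h+1}\le(1-\frac k{2H})N_h$.
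> 3. Let $\mathcal I$ contain the episodes that are unsettled at step $h$, and let $n=|\mathcal I|$. For $i\in\mathcal I$, let $\varphi_i$ be the feature played at step $h$, $u_i$ its width, and $Y_i$ the return from step $h$ onward. Put
> $$x_i=\varphi_i/u_i,\qquad X_i=\psi(x_i),\qquad c_i=\mathbb 1\{\tau_i=h\},\qquad\mu=\frac1{2n}\sum_{i\in\mathcal I}c_i .$$
> Let $y_i$ be $Y_i/u_i$ clipped to $[\langle x_i,\theta_h\rangle-1,\langle x_i,\theta_h\rangle+1]$.
> 4. Keep in $\Theta_h$ only those $\theta$ that satisfy
> $$\frac1n\sum_{i\in\mathcal I}\big(c_i|y_i-\langle x_i,\theta\rangle|-\beta\big)X_iX_i^\top\preceq\zeta\Lambda_h. \tag{3}$$
> Then, with $G=\frac1n\sum_{i\in\mathcal I}(c_i-\mu)X_iX_i^\top$, update
> $$\Lambda_h\leftarrow\frac{\Lambda_h+G/(18\mu)}{1+1/(72D)}. \tag{4}$$

### 3.2 Theoretical guarantees

**Theorem 1 (state revisiting).** Suppose that Assumptions 1 and 2 hold.

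(a) Any adaptively chosen sequence of calls to $\mathsf{Act}$ at visited states, however long, uses at most
$$T_0=O\Big(d^2H^2(1+d\kappa^2)\,L\log\frac{dHL}{\delta}\Big)=\widetilde O\big(d^2H^3(1+d\kappa^2)\big)$$
samples in total. With probability at least $1-\delta/2$, every call returns an admissible action.

(b) With probability at least $1-\delta$, $\mathsf{Certify}(\frac\varepsilon{2H},1)$ returns an $\varepsilon$-optimal policy. It uses at most $T_0+\widetilde O(dH^4/\varepsilon)$ samples.

Along any trajectory of admissible actions, the gaps sum to less than $\varepsilon$. Part (a) achieves this for arbitrary initial states, at a cost only polylogarithmic in $1/\varepsilon$. This makes exponentially small values accessible.

**Theorem 2 (rare goals).** Suppose that Assumption 1 holds, that $r_h\equiv0$ for $h<H$, and that $r_H\in\{0,1\}$. Suppose also that, for known $\lambda\ge1$ and $\rho\in(0,1]$,

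- $\sigma_h(s,a)\le\lambda Q_h^\star(s,a)$ for all $(h,s,a)$;
- $Q_h^\star(s,a)\le(1-\rho)V_h^\star(s)$ for every sub-optimal action.

Then Algorithm 1, with suitable parameters, returns a policy with $V_1^{\widehat\pi}(s_1)\ge(1-\varepsilon)V_1^\star(s_1)$ with probability at least $1-\delta$. Its sample size is
$$\widetilde O\Big(\lambda^2H^5\Big(\frac{d^3}{\rho^2}+\frac{d^2}{\varepsilon^3}\Big)\Big).$$

The first condition holds with $\lambda=p_{\min}^{-1/2}$ whenever all nonzero transition probabilities are at least $p_{\min}$. Indeed, every successor then satisfies $V_{h+1}^\star(s')\le Q_h^\star(s,a)/p_{\min}$. Both $V_1^\star(s_1)$ and $\Delta_{\mathsf{gap}}$ may be exponentially small in $H$.

**Theorem 3 (online RL).** Let $k\ge1$ be an integer.

(a) Suppose that $k\le\min\{d,H\}$ and that Assumptions 1 and 2 hold with $\kappa\le\dfrac{k^{3/2}}{1280H\sqrt d}$. With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal policy. Its sample size is
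$$\widetilde O\Big(\frac{dH^7}{\varepsilon}\Big(\frac{8d}k\Big)^{3k}\Big).$$

(b) If $k\le\min\{d/4096,\,H/8\}$ and $\kappa\ge\dfrac{512\,k^{3/2}\log_2^2(H/k)}{H\sqrt d}$, then $T_{\mathsf{on}}\ge e^k/7$. This holds even on instances with $\Delta_{\mathsf{gap}}\ge1/32$.

**Theorem 4 (generative model).** If $d$ exceeds a universal constant, $H\ge3$ and $1\le\kappa\le2^H$, then
$$T_{\mathsf{gen}}\ge\min\{\kappa^2,\;e^{d/2000}\}.$$

In the following implications, $c$ and $C$ are positive universal constants, and $d$ and $H$ are sufficiently large.

**When revisiting is needed.** Put $z=(\kappa H\sqrt d)^{2/3}$. For $z\le c\min\{d,H\}$, optimizing over $k$ in Theorem 3 gives
$$\frac{c\,z}{\log^{4/3}H}-C\;\le\;\log T_{\mathsf{on}}\;\le\;C(1+z)\log(dH).$$
The exponent has two sources. A budget of about $e^k$ lets the learner find a step at which a $k/H$ fraction of the returns are usable. It also lets the learner tolerate a relative bias of $\sqrt{k/d}$ in those returns. The tolerable noise is the product of these two quantities.

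**When revisiting is enough.** For $1\le\kappa\le2^{c\min\{d,H\}}$, Theorems 1 and 4 give
$$\kappa^2\le T_{\mathsf{gen}}\le T_{\mathsf{rev}}\le\widetilde O(d^3H^4\kappa^2).$$

**Comparison to prior guarantees.** Taking $\kappa=H^{3/2}/\Delta_{\mathsf{gap}}$ recovers the tractability result of Li et al. (2021). Taking $\kappa=0$ recovers that of Wen and Van Roy (2017). We do not claim better polynomial factors in these two cases. The improvement is exponential for stochastic problems whose gaps are tiny but comparable to their noise.

## 4 Additional related works

**Other tractable cases.** Du et al. (2019) and Wang et al. (2021) obtain online guarantees from a gap together with a low-variance or hypercontractivity condition on all policies. Du et al. (2020b) treat deterministic transitions with misspecified features or noisy rewards. In the presence of noise, all these bounds are polynomial in the inverse gap. Assumption 2 involves only optimal continuations and requires no lower bound on the gap.

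Known gap-free results use other structure. Examples are a linear $V^\star$ in addition to a linear $Q^\star$ (Du et al., 2021), deterministic transitions with few actions (Weisz et al., 2022), linearity of every $Q^\pi$ (Yin et al., 2022), and coverability with resets (Mhammedi et al., 2024). Foster et al. (2025) use resets for KL-regularized problems with deterministic transitions and a linear regularized Q-function.

**Rare-event simulation.** Multilevel splitting estimates small probabilities using a supplied measure of progress (Glasserman et al., 1999). The weighted ensemble method uses a supplied partition of the states (Huber and Kim, 1996). Our passes need only a linear space that contains the unknown value function.

**Borrowed techniques.** The recursion in $\mathsf{Act}$ follows Du et al. (2020b) and the backtracking of Li et al. (2021). Moment-preserving particle reduction was developed by Litterer and Lyons (2012). The update in Algorithm 1 is a bounding-ellipsoid step in the style of Fogel and Huang (1982). Ellipsoids in tensor powers come from Barvinok (2003). A related trade-off between error amplification and query count appears in Lattimore et al. (2020). Our hard instances adapt the hidden-action constructions of Weisz et al. (2021) and Wang et al. (2021). The new element there is a way of ending episodes that adds very little noise.

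## 5 Analysis

We use three lemmas, all proved in Appendix A.

**Lemma 2.** Suppose that the estimates are valid. If $s$ is settled at step $h$, then $\widehat\pi_h(s)$ is admissible. Otherwise, $\bar u>\eta_h$ and $W_h(s,\widehat\pi_h(s))\le8\kappa\bar u$.

**Lemma 3.** Let $Y$ be the output of $\mathsf{Pass}(h,s,a,M)$, and condition on the history before the pass.

(a) If every child receives an admissible action, possibly chosen after further sampling, then
$$\mathbb E\,|Y-Q_h^\star(s,a)|\le W_h(s,a)/\sqrt M+\bar\eta_h .$$

(b) If the actions are assigned by a fixed policy $\pi$, then $\mathbb E[Y]=Q_h^\pi(s,a)$.

For fixed estimates, a *frozen trial* is a run of $\mathsf{Pass}(1,s_1,\widehat\pi_1(s_1),M')$ in which all actions are assigned by $\widehat\pi$.

**Lemma 4.** Suppose that the estimates are valid, and that a frozen trial meets an unsettled state (either $s_1$ or any child) with probability at most $p$. Then
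$$V_1^{\widehat\pi}(s_1)\ge V_1^\star(s_1)-pH-\bar\eta_0, \tag{5}$$
$$V_1^{\widehat\pi}(s_1)\ge(1-p)V_1^\star(s_1)-W_1(s_1)/\sqrt{M'}-\bar\eta_0. \tag{6}$$

### 5.1 Main steps for proving Theorems 1 and 2

**Step 1: counting the updates.** In an update at step $h$, we have $u^2=\varphi^\top\Lambda_h^{-1}\varphi$. The determinant of $\Lambda_h$ is therefore multiplied by at least $9(1-\frac1{2d})^d\ge4$.

Since $u>\eta_H$, the new trace is at most $(1-\frac1{2d})\operatorname{tr}\Lambda_h+8/\eta_H^2$. By induction, $\operatorname{tr}\Lambda_h\le16d/\eta_H^2$, so $\det\Lambda_h\le(16/\eta_H^2)^d$. The initial determinant is $B^{-2d}$. Hence step $h$ is updated at most $d\log_2(4B/\eta_H)\le K$ times.

A call at step $h$ makes nested calls only at later steps. Backward induction shows that all calls terminate. Their total cost is at most $HK\cdot n_{\mathsf{med}}\cdot(d+1)HM$, which is the bound $T_0$. This holds surely.

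**Step 2: validity of the estimates.** Call a median *accurate* if $|y-Q_h^\star(s,a)|\le u/(4\sqrt d)$. Consider an idealized process in which an oracle replaces every inaccurate median by $Q_h^\star(s,a)$.

We claim that this process always satisfies $\|\theta_h^\star-\theta_h\|_{\Lambda_h}\le1$, which implies validity by Cauchy–Schwarz. The claim holds initially. If it holds before an update, then
$$F(\theta_h^\star)\le1-\frac1{2d}+\frac8{16d}=1.$$
The updated pair satisfies $F(\theta)=\min F+\|\theta-\theta_h\|_{\Lambda_h}^2$ with $\min F\ge0$, so the claim persists.

By Lemma 2, all actions returned in the idealized process are admissible. Lemmas 2 and 3 and inequality (2) then show that each pass inside $\mathsf{Act}$ satisfies, conditionally on its past,
$$\mathbb E\,|Y-Q_h^\star(s,a)|\le\frac{8\kappa u}{\sqrt M}+\bar\eta_h\le\frac{u}{16\sqrt d}.$$
Its error thus exceeds $u/(4\sqrt d)$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, each median is inaccurate with probability at most $e^{-n_{\mathsf{med}}/8}\le\delta/(2HK)$.

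There are at most $HK$ medians. With probability at least $1-\delta/2$, the oracle never intervenes, and the real and idealized processes coincide. This proves Theorem 1(a).

**Step 3: the output policy.** A trial of $\mathsf{Certify}$ agrees with a frozen trial until it meets an unsettled state. It causes an update exactly when this happens.

Cut the sequence of trials after each trial that causes an update. This produces at most $HK+1$ blocks. Suppose a block starts with estimates whose frozen trial meets an unsettled state with probability above $p$. Then that block produces the output with probability at most $\delta/(2(HK+1))$. Together with Step 2, this shows that Lemma 4 applies to the output with probability at least $1-\delta$.

The number of trials is $\widetilde O(dHL/p)$. For $p=\varepsilon/(2H)$ and $M'=1$, each trial uses $H$ samples outside $\mathsf{Act}$, and (5) gives $\varepsilon$-optimality. This proves Theorem 1(b).

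**Step 4: rare goals.** Under the hypotheses of Theorem 2, $Q_h^\star(s,a)=\mathbb E[V_{h+1}^\star(s')]$ for $h<H$. Backward induction gives
$$W_h(s,a)\le\lambda(H-h)\,Q_h^\star(s,a)\le\lambda HV_h^\star(s).$$
Assumption 2 therefore holds with $g_h(v)=\rho\max\{v,0\}$ and $\kappa=\lambda H/\rho$.

We next bound the positive values from below. Suppose every positive value of $V_{h+1}^\star$ is at least $v$, and let $Q=Q_h^\star(s,a)>0$. Then
$$vQ\le\mathbb E\big[V_{h+1}^\star(s')^2\big]\le(1+\lambda^2)Q^2,$$
so $Q\ge v/(1+\lambda^2)$. Since $V_H^\star\in\{0,1\}$, either $V_1^\star(s_1)=0$ and there is nothing to prove, or $V_1^\star(s_1)\ge(1+\lambda^2)^{-H}$.

Replace $\varepsilon$ in (2) by $\varepsilon(1+\lambda^2)^{-H}$, which leaves $L=\widetilde O(H)$. Run $\mathsf{Certify}$ with $p=\varepsilon/3$ and $M'=\lceil(3\lambda H/\varepsilon)^2\rceil$. Each of the three losses in (6) is at most $\varepsilon V_1^\star(s_1)/3$. The sample size is $T_0+\widetilde O(dH^2/\varepsilon)\cdot(d+1)HM'$, which proves Theorem 2. ∎

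### 5.2 Analysis for online RL (proof of Theorem 3(a))

We maintain two invariants for every $h$:
$$\text{(I1)}\quad\theta_h^\star\in\Theta_h,\qquad\qquad\text{(I2)}\quad\|\psi(\theta-\theta')\|_{\Lambda_h}\le1\ \text{ for all }\theta,\theta'\in\Theta_h .$$
Both hold initially. Together they imply validity, because
$$|\langle\varphi,\theta_h-\theta_h^\star\rangle|^k=|\langle\psi(\varphi),\psi(\theta_h-\theta_h^\star)\rangle|\le u_h(\varphi)^k.$$

Within a phase, let $U_i=\Lambda_h^{-1/2}X_iX_i^\top\Lambda_h^{-1/2}$, using $\Lambda_h$ before the update. By the normalization of $x_i$, each $U_i$ is a rank-one orthogonal projection.

**Step 1: the selected step has many usable returns.** A step can always be selected, since $N_{H+1}=0$. By its minimality,
$$N_h\ge\big(1-\tfrac k{2H}\big)^HN_1\ge e^{-k}\frac{\varepsilon N}{4H}.$$
Moreover, $\sum_ic_i=N_h-N_{h+1}\ge\frac k{2H}N_h$ and $\sum_ic_i\le n\le N_h$. Consequently,
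$$\mu\ge\frac k{4H},\qquad n\ge\frac{8\iota}{\zeta^2},\qquad2\beta\le\mu\nu,\qquad\zeta\le\frac{\mu\nu}{16D}. \tag{7}$$

**Step 2: counting the phases.** Let
$$E=\frac{\Lambda_h^{-1/2}G\Lambda_h^{-1/2}}{18\mu}=\frac1{18\mu n}\sum_{i\in\mathcal I}(c_i-\mu)U_i.$$
Then $\operatorname{tr}E=1/18$ and $\|E\|_F\le3\mu/(18\mu)=1/6$. In particular, (4) preserves positive definiteness. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the update increases $\log\det\Lambda_h$ by at least
$$\frac1{18}-\frac1{36}-D\log\Big(1+\frac1{72D}\Big)\ge\frac1{72}.$$

Next, $\|X_i\|_2\le\eta_H^{-k}$ gives $\operatorname{tr}G/(18\mu)\le\eta_H^{-2k}/9$. Hence (4) preserves the bound $\operatorname{tr}\Lambda_h\le8D\eta_H^{-2k}$, which holds initially. It follows that $\det\Lambda_h\le(8\eta_H^{-2k})^D$. Step $h$ is therefore selected at most
$$72D\log\big(8(2B/\eta_H)^{2k}\big)\le J$$
times, and there are at most $HJ+1$ phases.

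**Step 3: preserving (I2).** Let $\theta,\theta'\in\Theta_h$ both satisfy (3). Put $w=\psi(\theta-\theta')$ and $z_i=\langle x_i,\theta-\theta'\rangle$, so that $\langle X_i,w\rangle=z_i^k$. Evaluate both matrix inequalities at $w$ and add them. The triangle inequality and (I2) give
$$\frac1n\sum_{i\in\mathcal I}(c_i|z_i|-2\beta)z_i^{2k}\le2\zeta .$$
Every real $t$ obeys $|t|^{2k+1}\ge\nu t^{2k}-\nu^{2k+1}$. Combining this with (7) yields
$$w^\top Gw=\frac1n\sum_{i\in\mathcal I}(c_i-\mu)z_i^{2k}\le\frac{2\zeta}\nu+2\mu\nu^{2k}\le\frac\mu{4D}.$$
Thus $w^\top(\Lambda_h+G/(18\mu))w\le1+1/(72D)$, and (I2) holds after the update.

**Step 4: preserving (I1).** Consider a phase that starts with both invariants in force. Fix any step $h$, selected or not, and form the quantities in item 3 of Algorithm 2. Condition on the earlier phases and on the first $h$ states of all $N$ episodes. This fixes $\mathcal I$ and the matrices $U_i$.

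The errors $\xi_i=c_i|y_i-\langle x_i,\theta_h^\star\rangle|$ are conditionally independent. By validity, the clipping interval contains $\langle x_i,\theta_h^\star\rangle$. Hence $\xi_i\in[0,2]$, and clipping does not increase the error.

Let $\widetilde\pi$ agree with $\widehat\pi$ at settled states and be optimal elsewhere. Its actions are admissible. Couple the continuations under $\widehat\pi$ and $\widetilde\pi$ after step $h$ so that they agree when $c_i=1$. Lemma 3(a) with $M=1$, Lemma 2 and (2) give
$$\mathbb E[\xi_i]\le8\kappa+\frac{\bar\eta_h}{\eta_h}\le\frac{k^{3/2}}{80H\sqrt d}\le\beta .$$
The last inequality uses $\nu\ge\frac14\sqrt{k/(2ed)}\ge\frac1{10}\sqrt{k/d}$.

Let $Z=\|\frac1n\sum_i(\xi_i-\mathbb E\xi_i)U_i\|_F$. Then $\mathbb E Z\le n^{-1/2}$, and changing one $\xi_i$ changes $Z$ by at most $2/n$. If $n\ge8\iota/\zeta^2$, McDiarmid's inequality gives
$$\mathbb P(Z>\zeta)\le e^{-n\zeta^2/8}\le e^{-\iota}.$$
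When $Z\le\zeta$, we have $\frac1n\sum_i(\xi_i-\beta)U_i\preceq\zeta I$, which is (3) for $\theta_h^\star$. By (7) and a union bound over $h$, the phase preserves (I1) except with probability $He^{-\iota}$.

**Step 5: putting the pieces together.** Suppose an episode of $\widehat\pi$ meets an unsettled state with probability above $\varepsilon/(2H)$. By the Chernoff bound, the phase outputs $\widehat\pi$ with probability at most $\exp(-\varepsilon N/(16H))\le e^{-\iota}$.

The total failure probability is thus at most $(HJ+1)(H+1)e^{-\iota}\le\delta$. Outside these events, (5) with $M'=1$ shows that the output is $\varepsilon$-optimal.

The sample size is at most $(HJ+1)NH$. The claimed bound follows from $\zeta^{-1}\le640H\sqrt d\,D/k^{3/2}$, $\iota=\widetilde O(k)$ and $e^kD^3\le(8d/k)^{3k}$. ∎

### 5.3 Lower bounds (proofs of Theorems 3(b) and 4)

**Step 1: a common construction.** Let $\alpha\le1/16$ and $m^2\le\exp(\alpha^2(d-2)/2)$. There are unit vectors $v_1,\dots,v_m\in\mathbb R^{d-2}$ with $|\langle v_i,v_j\rangle|\le\alpha$ for $i\ne j$. This follows from Hoeffding's inequality and a union bound applied to normalized random sign vectors. Put $v_0=0$.

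The instance $\mathcal M_\star$ is indexed by a hidden $\star\in\{1,\dots,m\}$. Write $x_j=\langle v_j,v_\star\rangle$.

Every reward equals $1/2$ plus an *excess* in $[-\frac12,\frac12]$, and "pays" refers to this excess. An absorbing state $\bot$ has one action and pays zero. Every other state belongs to one step, and behaves like $\bot$ at all other steps.

We give each state-action pair a *nominal value* $f=b+wx_j$, where $b,w\in[-\frac12,\frac12]$ and $j$ do not depend on $\star$. At $\bot$ it is zero. Define
$$\varphi_h=\big(\tfrac12,\;b,\;wv_j\big),\qquad\theta_h^\star=(H-h+1,\;1,\;v_\star).$$
The features do not depend on $\star$, and the norm bounds hold. Assumption 1 follows once the nominal values satisfy the Bellman optimality equations for the excess rewards.

Fix $q\in[\frac12,1]$, a number of rounds $R$, and scales $\gamma_r\in(0,\frac14]$ with $\gamma_1=\frac14$. For $1\le r\le R$, there are decision states $(r,i)$ with label $i\in\{0,\dots,m\}$. The initial state is $(1,0)$. The actions at $(r,i)$ are as follows.

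- The action *quit* pays $-\gamma_r/4$, which is also its nominal value, and leads to $\bot$.
- An action $j\in\{1,\dots,m\}\setminus\{i\}$ pays $\gamma_r(\langle v_i,v_j\rangle-q)$ and leads to a state with label $j$. Its nominal value is $\gamma_r(\langle v_i,v_j\rangle-q+qx_j)$.

All remaining states have one action. One rule overrides the others: *a pair whose state label or action is $\star$ pays its nominal value and leads to $\bot$.* Overridden pairs satisfy the Bellman equations trivially.

At a decision state, an action $j\ne\star$ has nominal value at most $\gamma_r(\alpha-q(1-\alpha))\le-13\gamma_r/32$. If $i\ne\star$, the action $\star$ has nominal value $\gamma_rx_i\ge-\gamma_r/16$. Hence the best action is $\star$ when $i\ne\star$, and *quit* when $i=\star$. In both cases it wins by at least $\gamma_r/8$ and leads to $\bot$.

It remains to specify successors so that the continuation after an action $j\ne\star$ is worth $q\gamma_rx_j$. Once this is done, we have
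$$W(r,i)=0,\qquad\mathsf{sep}\big((r,i),a\big)\ge\gamma_r/8\quad\text{for every action }a. \tag{8}$$
Moreover, every $\frac1{40}$-optimal policy must play $\star$ at the initial state.

**Step 2: the online lower bound.** Take $m=\lceil e^k\rceil$ and $\alpha=4\sqrt{k/d}$, which meet the requirements of Step 1. Let $\ell\ge1$ be the largest integer with $\ell2^\ell\le H/(4k)$. Set
$$R=k2^\ell,\qquad q=1-2^{-\ell},\qquad\gamma_r=\tfrac14 .$$

After action $j$ in round $r$, the process spends $\ell$ steps tossing fair coins, in states that have label $j$ and pay zero. These states record the number $t$ of remaining tosses and whether a head has appeared. If some head appears, the process then moves to $(r+1,j)$. Otherwise it moves to $\bot$. A final state $(R+1,j)$ pays its nominal value $x_j/4$ and leads to $\bot$. The construction occupies $R(\ell+1)+1\le H$ steps.

Give a coin state the nominal value $x_j/4$ if a head has appeared, and $(1-2^{-t})x_j/4$ otherwise. These values satisfy the Bellman equations. The first coin state is worth $qx_j/4$, as required.

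Noise arises only at coin states before the first head. The one with $t$ remaining tosses is reached with probability $2^{t-\ell}$ and has $\sigma=2^{-t}|x_j|/4$, where $j\neq\star$. By (8), each action at a decision state has $W\le\alpha\ell2^{-\ell}/4$.

The maximality of $\ell$ gives $2^{-\ell}\le16k\ell/H$, and also $\ell\le\log_2(H/k)$. Assumption 2 therefore holds with $g_h\equiv0$ and ratio
$$8\alpha\ell2^{-\ell}\le\frac{512\,k^{3/2}\log_2^2(H/k)}{H\sqrt d}\le\kappa .$$
In addition, $\Delta_{\mathsf{gap}}\ge1/32$.

Let $\mathcal M_0$ be the reference MDP with no override, in which the final states pay zero. An online learner has the same experience in $\mathcal M_\star$ and $\mathcal M_0$ until it plays $\star$ or reaches a final state.

In $\mathcal M_0$, an episode reaches a final state with probability at most $q^R\le e^{-k}$. With $T$ samples, the learner names at most $T+1$ indices, including its output action at the initial state. For uniformly random $\star$, its success probability is thus at most
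$$\frac{T+1}m+Te^{-k}\le(2T+1)e^{-k}.$$
A success probability of $2/3$ forces $T\ge e^k/3-1/2\ge e^k/7$. This proves Theorem 3(b).

**Step 3: the lower bound with a generative model.** Take
$$\alpha=\tfrac1{16},\qquad m=\lfloor e^{(d-2)/1024}\rfloor,\qquad R=H-2,\qquad q=\tfrac12,\qquad\gamma_r=2^{-r-1}.$$
Action $j$ now leads directly to $(r+1,j)$, which for $j\ne\star$ is worth $\gamma_{r+1}x_j=q\gamma_rx_j$.

A final state $(R+1,j)$ has nominal value $\gamma_{R+1}x_j$. Unless overridden, it pays zero and moves to one of two states, with probabilities $\frac12\pm2x_j/\kappa$. These states pay their nominal values $\pm\kappa\gamma_{R+1}/4$. The probabilities and rewards are legitimate because $1\le\kappa\le2^H$, and the Bellman equations hold.

Actions in round $R$ have $W\le\kappa\gamma_{R+1}/4=\kappa\gamma_R/8$. Actions in earlier rounds have $W=0$. By (8), Assumption 2 holds with $g_h\equiv0$.

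Let $\mathcal M_0$ have no override and fair final coins. Let $\mathcal M_\star'$ differ from it only by using the biased coins at labels $j\ne\star$. Let $\mathcal E_\star$ be the event that some query has state label or action $\star$, or that the output plays $\star$ at the initial state. Success requires $\mathcal E_\star$. This event has the same probability in $\mathcal M_\star$ and $\mathcal M_\star'$, since they agree on all other queries.

Each bias is at most $1/(8\kappa)$. Each query therefore contributes at most $1/(16\kappa^2)$ to the KL divergence of $\mathcal M_\star'$ from $\mathcal M_0$. Each query also names at most two indices. By Pinsker's inequality, the success probability averaged over $\star$ is at most
$$\frac{2T+1}m+\sqrt{\frac T{32\kappa^2}} .$$
For large $d$, this is below $2/3$ whenever $T\le\min\{\kappa^2,e^{d/2000}\}$. This proves Theorem 4. ∎

## 6 Discussion

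The noise-to-gap ratio places the deterministic, gapped and exponentially hard cases of the linear $Q^\star$ problem on one axis. Revisiting becomes necessary near $\kappa=1/(H\sqrt d)$. In the minimax sense, it remains sample-efficient for as long as a generative model does.

Several questions remain. We have not optimized the polynomial factors, and the online exponent is determined only up to logarithms. Both algorithms need an upper bound on $\kappa$, and a gap floor when noisy optimal actions tie. The lower bounds use large action sets, so the online threshold may differ when there are few actions. Finally, recombination relies on linearity, and it would be useful to find a substitute for nonlinear function classes.

## Appendix A: Proof of technical lemmas

### A.1 Proof of Lemma 1

Suppose that more than $d+1$ weights are positive. Then there is a nonzero vector $z$, supported on the positive weights, with $\sum_iz_i=0$ and $\sum_iz_i\varphi_i=0$. It has entries of both signs.

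Let $t_+,t_->0$ be maximal subject to $\omega+t_+z\ge0$ and $\omega-t_-z\ge0$. Move to the first of these vectors with probability $t_-/(t_++t_-)$, and to the second otherwise. The move has mean zero, preserves the total weight and the feature mean, and sets another weight to zero. Repeating it at most $n$ times proves the lemma. ∎

### A.2 Proof of Lemma 2

Write $V^\star=V_h^\star(s)$. Validity gives $\underline V\le V^\star$, so every optimal action $a^\star$ belongs to $\mathcal C$. Hence $u(a^\star)\le\bar u$ and
$$V^\star-2\bar u\le\widehat Q(a^\star)-u(a^\star)\le\underline V\le V^\star .$$
For every $a\in\mathcal C$, it follows that
$$Q_h^\star(s,a)\ge\widehat Q(a)-u(a)\ge\underline V-2\bar u\ge V^\star-4\bar u. \tag{9}$$

Suppose that $s$ is settled. If $|\mathcal C|=1$, the chosen action is optimal. If $\bar u\le\eta_h$, it is admissible by (9). If $6\bar u<g_h(\underline V)$, then $g_h(V^\star)>4\bar u$ by the Lipschitz property, so (9) forces it to be optimal.

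Suppose that $s$ is unsettled. Then $\bar u>\eta_h$ by definition. Since $|\mathcal C|\ge2$, (9) gives $\mathsf{sep}_h(s,\widehat\pi_h(s))\le4\bar u$. Also $g_h(V^\star)\le g_h(\underline V)+2\bar u\le8\bar u$. Assumption 2 completes the proof. ∎

### A.3 Proof of Lemma 3

Let $\mathcal F_t$ be the history at the moment when the population $\{(\omega_i,x_i,b_i)\}$ of step $t$ has been formed. Let $Y_{<t}$ be the amount added to $Y$ before step $t$. Define
$$Z_t=Y_{<t}+\sum_i\omega_iQ_t^\star(x_i,b_i),\qquad S_t=\sum_i\omega_i\sigma_t(x_i,b_i),\qquad\Psi_t=\sum_i\omega_iW_t(x_i,b_i).$$
Then $Z_h=Q_h^\star(s,a)$ and $Z_H=Y$.

For $t<H$, denote the children and their actions by $(x_{ij},b_{ij})$. By Assumption 1 and Lemma 1, recombination leaves their weighted $Q_{t+1}^\star$-value unchanged. The Bellman equation gives
$$Z_{t+1}-Z_t=\sum_{i,j}\frac{\omega_i}M\Big(V_{t+1}^\star(x_{ij})-\mathbb E\big[V_{t+1}^\star(x_{ij})\mid\mathcal F_t\big]\Big)-\sum_{i,j}\frac{\omega_i}M\Delta_{t+1}(x_{ij},b_{ij}).$$
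Given $\mathcal F_t$, the first sum has independent centered terms. Its variance is $\sum_i\omega_i^2\sigma_t(x_i,b_i)^2/M\le S_t^2/M$. The second sum lies in $[0,4\eta_{t+1}]$. Therefore
$$\mathbb E\,|Y-Q_h^\star(s,a)|\le\frac1{\sqrt M}\sum_{t=h}^{H-1}\mathbb E S_t+4\sum_{t>h}\eta_t. \tag{10}$$

An admissible action obeys $W_{t+1}(x,b)\le W_{t+1}(x)+4\kappa\eta_{t+1}$. This holds by definition if $b$ is optimal, and by (1) otherwise. Since recombination is unbiased,
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-S_t+4\kappa\eta_{t+1}.$$
Telescoping yields $\sum_t\mathbb E S_t\le W_h(s,a)+4\kappa\sum_{t>h}\eta_t$. Substituting this into (10) proves part (a).

For part (b), replace $Q_t^\star$ by $Q_t^\pi$ in the definition of $Z_t$. The Bellman equation for $\pi$ and the unbiasedness of recombination make this sequence a martingale. It starts at $Q_h^\pi(s,a)$ and ends at $Y$. ∎

### A.4 Proof of Lemma 4

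Let $\widetilde\pi$ agree with $\widehat\pi$ at settled states and be optimal elsewhere. Its actions are admissible by Lemma 2.

Couple the trials under $\widehat\pi$ and $\widetilde\pi$ until an unsettled state appears. Their outputs $\widehat Y,\widetilde Y\in[0,H]$ then agree on an event $\mathcal E$ of probability at least $1-p$. By Lemma 3(b),
$$V_1^{\widehat\pi}(s_1)=\mathbb E\widehat Y\ge\mathbb E\big[\widetilde Y\mathbb 1_{\mathcal E}\big].$$

The right-hand side is at least $V_1^{\widetilde\pi}(s_1)-pH$. Admissibility gives $V_1^{\widetilde\pi}(s_1)\ge V_1^\star(s_1)-4\sum_{h\ge1}\eta_h$, which proves (5).

The right-hand side is also at least $(1-p)V_1^\star(s_1)-\mathbb E|\widetilde Y-V_1^\star(s_1)|$. Lemma 3(a) and the admissibility of the first action give
$$\mathbb E\big|\widetilde Y-V_1^\star(s_1)\big|\le\frac{W_1(s_1)+4\kappa\eta_1}{\sqrt{M'}}+\bar\eta_1+4\eta_1\le\frac{W_1(s_1)}{\sqrt{M'}}+\bar\eta_0 .$$
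This proves (6). ∎

## References

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3).

Barvinok, A. (2003). Approximating a norm by a polynomial. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: The cube method. *Biometrika*, 91(4).

Du, S. S., Kakade, S. M., Lee, J. D., Lovett, S., Mahajan, G., Sun, W., and Wang, R. (2021). Bilinear classes: A structural framework for provable generalization in RL. *ICML*.

Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. (2020a). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Du, S. S., Lee, J. D., Mahajan, G., and Wang, R. (2020b). Agnostic Q-learning with function approximation in deterministic systems: Tight bounds on approximation error and sample complexity. arXiv:2002.07125.

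Du, S. S., Luo, Y., Wang, R., and Zhang, H. (2019). Provably efficient Q-learning with function approximation via distribution shift error checking oracle. *NeurIPS*.

Ecoffet, A., Huizinga, J., Lehman, J., Stanley, K. O., and Clune, J. (2021). First return, then explore. *Nature*, 590.

Fogel, E. and Huang, Y. F. (1982). On the value of information in system identification: Bounded noise case. *Automatica*, 18(2).

Foster, D. J., Mhammedi, Z., and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. *COLT*.

Glasserman, P., Heidelberger, P., Shahabuddin, P., and Zajic, T. (1999). Multilevel splitting for estimating rare event probabilities. *Operations Research*, 47(4).

Huber, G. A. and Kim, S. (1996). Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophysical Journal*, 70(1).

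Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Li, G., Chen, Y., Chi, Y., Gu, Y., and Wei, Y. (2021). Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. arXiv:2105.08024.

Litterer, C. and Lyons, T. (2012). High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*, 22(4).

Mhammedi, Z., Foster, D. J., and Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.

Wang, Y., Wang, R., and Kakade, S. M. (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.

Weisz, G., Amortila, P., and Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

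Weisz, G., Szepesvári, C., and György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*.

Wen, Z. and Van Roy, B. (2017). Efficient reinforcement learning in deterministic systems with value function generalization. *Mathematics of Operations Research*, 42(3).

Yin, D., Hao, B., Abbasi-Yadkori, Y., Lazić, N., and Szepesvári, C. (2022). Efficient local planning with linear function approximation. *ALT*.
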